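# Resilient Secondary Control with Attention-based Weights: A Short Proof of a Corrected Boundedness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary control of a microgrid must keep working when many neighbors of an energy source misbehave. Li and Wang proposed a softmax-weighted consensus protocol for this situation, with a theorem asserting safety and ultimate boundedness. We show that the theorem is false as stated, and give a short, self-contained proof of a corrected version. As in their work, the graph is layered, the leaders are static, and the filtered squared errors of misbehaving agents are bounded below. The correction makes two design inequalities strict. For depth at least two, it also multiplies one coefficient by four and keeps the initial errors an explicit margin inside the safety interval. Both conclusions then follow from a single one-step estimate.

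## 1. Introduction

In an islanded microgrid (MG), secondary control brings the distributed energy sources (DESs) to a reference frequency and divides the load among them. This is a leader-follower tracking task, in which the leaders carry the reference and each DES hears only its neighbors. After a cascading fault, most of those neighbors may be sending false values.

Three groups of defenses are relevant here. 1) Trimming algorithms discard extreme values [2, 3], and need enough normal neighbors to outnumber the misbehaving ones. 2) Trust-based algorithms use side observations about the senders [4]. 3) Weighting algorithms infer reliability from past messages [5, 6]; the analysis in [6] assumes a normal majority in each neighborhood. The discounted attention-type confidence-based consensus (DACC) protocol of Li and Wang [1] belongs to the third group and requires no such majority. A multi-scale variant appears in [7], where the ultimate bound is expressed through an unspecified attack residual.

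The main result of [1], its Theorem 2, states that the gains from its design algorithm keep all normal errors in $[-c_n,c_n]$ and eventually bring them into $[-\epsilon,\epsilon]$. The only argument for it known to us is the original one, which combines products of time-varying matrices, a Lyapunov criterion and a zero-counting lemma. **The literal statement is false, so we cannot prove it at full strength.** With $h$ denoting the depth of the graph, our contributions are as follows.

1. We give counterexamples. Safety can fail for every $h\ge2$. Ultimate boundedness can fail for $h=2,3$, and also for $h=1$ when a design inequality holds with equality.
2. We prove a corrected theorem for every depth, reading the attack assumption of [1] as a bound on the filter output. The design inequalities become strict, their coefficient $h-1$ of $x^2$ becomes $4(h-1)$, and the initial errors keep a margin. The last two changes vanish for $h=1$. Three other restrictions on the gains are dropped.
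3. We show that the original gains still give a guarantee for $h\ge2$. When $c_n/\epsilon$ is large, it has safety radius about $c_n/2$, again with a margin, and ultimate bound about $\epsilon$.

The closest precedent for our method is the work of Angeli and Bliman [8], who keep one bound per layer in linear consensus without adversaries. Arguing through nested invariant boxes is also classical [9, 10]. The influence function, and the idea of testing the design only at $\epsilon$ and $c_n$, come from [1].

Section 2 formulates the problem, and Section 3 presents the protocol and the two designs. Section 4 contains the results, Section 5 gives a numerical example, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

Fix $\eta\in(0,1]$. For a real sequence $z$, put $\|z\|_{-1}=|z(0)|$ and

$$\|z\|_k^2=(1-\eta)\|z\|_{k-1}^2+\eta z(k)^2,\qquad k\ge0. \tag{1}$$

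Thus $\|z\|_k^2$ is a weighted average of $z(0)^2,\dots,z(k)^2$. In particular, $\|\cdot\|_k$ satisfies the triangle inequality.

### 2.2. Graph theory

The agents form a finite digraph. The set of in-neighbors of $i$ is $\mathcal V_i^{in}$, and the largest in-degree is $d_{max}$. The layer $\mathcal V^{(0)}$ is the set of leaders, and $\mathcal V^{(n)}$ is the set of followers at distance $n$ from $\mathcal V^{(0)}$. The depth $h$ is the largest leader-to-follower distance; we use only that every follower lies in one of $\mathcal V^{(1)},\dots,\mathcal V^{(h)}$. The *parents* of $i\in\mathcal V^{(n)}$ are its in-neighbors in $\mathcal V^{(n-1)}$.

### 2.3. Modeling of the MG system

The state of DES $i$ is its droop set point $\theta_i=\omega_i+m_iP_i$, where $\omega_i$, $m_i$ and $P_i$ are its frequency, droop coefficient and active power. The leaders are static: all normal leaders send the same constant $\theta^l$. Put $e_j=\theta_j-\theta^l$, so that $e_j\equiv0$ for a normal leader. The controller (5)–(6) of [1] gives, for each normal follower,

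$$e_i(k+1)=\sum_{j\in\mathcal V_i^{in}}a_{ij}(k)e_j(k). \tag{2}$$

### 2.4. Modeling of misbehaving agents

Let $g\ge1$ and $f\ge0$ be integers, and let $0<\epsilon<c_n<c_m$.

**Assumption 1.** Each follower has at least $g+f$ parents. Each normal follower has at most $f$ misbehaving in-neighbors.

Write $d=d_{max}-f\ge g$. A normal follower then has at least $g$ normal parents, and at most $d-g$ in-neighbors that are not parents.

**Assumption 2.** Each misbehaving agent $j$ satisfies $\|e_j\|_k\ge c_m$ for all $k\ge0$.

*Remark 1.* In [1], this lower bound on the filter output is expressed through Fourier amplitudes. We assume the bound itself, from time $0$ on. It permits errors that are unbounded or occasionally small. Our counterexamples use $e_j\equiv c_m$, which satisfies both formulations.

### 2.5. Problem formulation

**Definition 1.** The system is *leader-follower resilient uniformly ultimately bounded* (LRUUB) from a set of initial errors if there is a $k_f$ such that, on every trajectory starting in that set, each normal follower satisfies:

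- Safety: $|e_i(k)|\le c_n$ for all $k\ge0$.
- Ultimate boundedness: $|e_i(k)|\le\epsilon$ for all $k\ge k_f$.

Here $\epsilon$ is the tolerance for which the gains are designed.

## 3. Resilient Protocol Design

### 3.1. Weight design

For a gain $\sigma>0$, the DACC weights of [1] are

$$q_{ij}(k)=\exp(-\sigma\|e_i-e_j\|_k^2),\qquad q_i^s(k)=\sum_{j\in\mathcal V_i^{in}}q_{ij}(k),\qquad a_{ij}(k)=\frac{q_{ij}(k)}{q_i^s(k)}. \tag{3}$$

The associated influence function is $\phi(x)=x\exp(-\sigma x^2)$.

### 3.2. Parameter design

Let $f\ge1$. The design of [1] uses

$$F_m(x)=c_m^2-2c_mx-(h-1)x^2,\qquad F_t(x)=\ln\frac{hf\,\bar q^{\,h-1}(c_m-x)}{g^hx},$$

where

$$\bar q=d+f\exp(-\sigma_p(c_m-c_n)^2),\qquad \sigma_p=\max\Big\{\frac1{2(c_m-c_n)^2},\frac{3+\sqrt6}{2(c_m-\epsilon)^2}\Big\}.$$

We call $\{\sigma,\eta\}$ *admissible* if Algorithm 1 of [1] can return it. This means that $\sigma\ge\sigma_p$,

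$$\sigma F_m(x)\ge F_t(x)\quad\text{for }x\in\{\epsilon,c_n\}, \tag{4}$$

and

$$\max\Big\{\frac{(1+\sqrt h)^2}{2\sigma hc_m^2},\ \frac1{2\sigma(c_m-c_n)^2},\ \frac{\sigma^{-1}F_t(\epsilon)-F_m(c_n)}{F_m(\epsilon)-F_m(c_n)}\Big\}\le\eta<1. \tag{5}$$

The corrected design uses

$$H_0(x)=\sigma(c_m^2-2c_mx)-\ln\frac{hf\,d^{\,h-1}(c_m-x)}{g^hx},\qquad H(x)=H_0(x)-4(h-1)\sigma x^2,$$

and requires only

$$2\sigma\eta(c_m-c_n)^2\ge1,\qquad H(\epsilon)>0,\qquad H(c_n)>0. \tag{6}$$

For $h=1$ we have $H=\sigma F_m-F_t$. If $c_m>(1+\sqrt{4h-3})\,c_n$, then for each $\eta$ all sufficiently large $\sigma$ satisfy (6).

## 4. Main Results

We first show that a correction is needed, and then prove the corrected theorem. The two arguments are independent.

### 4.1. Necessity of a correction

Theorem 2 of [1] asserts LRUUB for admissible gains and initial errors in $[-c_n,c_n]$.

**Proposition 1.** Each of the following occurs in a network satisfying Assumptions 1 and 2, with static leaders, admissible gains and initial errors in $[-c_n,c_n]$.

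- (a) For any $h\ge2$, safety fails at $k=1$.
- (b) For $h=2$ and $h=3$, a normal follower has $e_i(k)\ge2c_n$ for all $k\ge1$. This can happen with (4) strict and all initial errors at most $0.95c_n$ in absolute value.
- (c) For $h=1$, with equality in (4) at $c_n$, every follower has $e_i\equiv c_n$.

*Proof.* Throughout, $c_n=1$ and misbehaving agents have constant error $c_m$.

For (a) and (b), take two normal leaders. Layer $n\in\{1,\dots,h\}$ consists of a normal follower $v_n$ and a misbehaving follower $v_n'$. Each follower hears both agents of the preceding layer, and $v_1,v_1'$ also hear each other, as the model in [1] requires. Assumption 1 holds with $g=f=1$.

If $c_m>1+\sqrt h$, then $F_m(x)=(c_m-x)^2-hx^2>0$ on $[0,1]$. Since $F_t$ does not depend on $\sigma$, any fixed $\epsilon,\eta\in(0,1)$ give admissible gains, with (4) strict, once $\sigma$ is large.

(a) Start every normal follower at $1$. Then $e_{v_2}(1)$ is an average of $1$ and $c_m$ with positive weights, so it exceeds $1$.

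(b) Take $c_m=2.8>1+\sqrt3$ and admissible gains with $\sigma\ge9$. Write $u=e_{v_1}$ and $v=e_{v_2}$, and start from $v(0)=-u(0)\in[0.95,1]$. We show by induction that $u(k)\in[0,1]$ and $v(k)\in[2,2.8]$ for $k\ge1$.

Suppose this holds at times $1,\dots,k$, where $k\ge0$. So far, $v_1$ has been within $1$ of the leaders and at least $1.8$ from $v_1'$. Hence

$$0\le u(k+1)\le2.8\exp(-\sigma(1.8^2-1))<1.$$

The quantity $(v-u)^2-(v-2.8)^2$ is at least $1.9^2-1.85^2>0.18$ at time $0$, and at least $1-0.8^2>0.18$ at times $1,\dots,k$. Therefore $a_{v_2v_1}(k)\le\exp(-0.18\sigma)<0.2$, and

$$2.8\ge v(k+1)\ge2.8-0.2\cdot3.8>2.$$

(c) Take one normal and two misbehaving leaders, all heard by three normal followers that also hear each other. Thus $g=1$ and $f=2$. Let $c_m=3$, $\epsilon=\frac12$, $\sigma=\frac13\ln4$ and $\eta=\frac34$. These gains are admissible: $\sigma>0.46>\sigma_p$, the maximum in (5) is below $0.67$, and

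$$\sigma F_m(1)=\ln4=F_t(1),\qquad \sigma F_m(\tfrac12)=\ln16>\ln10=F_t(\tfrac12).$$

If all followers have stayed at $1$ up to time $k$, then $\sum_jq_{ij}(e_j-e_i)=-\exp(-\sigma)+4\exp(-4\sigma)=0$. So they never move. ∎

*Remark 2.* Part (a) works for all gains, so no design can avoid a margin when $h\ge2$. The examples reflect two faulty steps in [1]. One turns a contraction over $h$ steps into a contraction of the maximum norm at every step. The other, in Lemma 3 there, bounds the confidence between two normal followers as if one of them had error zero. They can in fact be $2c_n$ apart, which is the source of our factor $4$.

### 4.2. Sufficient condition for LRUUB

**Theorem 1.** Let Assumptions 1 and 2 hold with $f\ge1$ and static leaders, and let $\{\sigma,\eta\}$ satisfy (6). Then the system (2)–(3) is LRUUB from the initial errors satisfying

$$|e_i(0)|\le c_n-\Big(1-\frac1h\Big)\frac gd\,c_n\exp(-\sigma c_n^2)\quad\text{for every normal follower }i. \tag{7}$$

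The time $k_f$ depends only on $\sigma,\eta,g,f,h,d_{max},\epsilon,c_n,c_m$.

We use two elementary lemmas, proved in the Appendix. Both assume the first inequality of (6).

**Lemma 1.** Let $0<x\le c_n$, and suppose that $\|e_i\|_{k-1}\le x$ and $\|e_i\|_k\le x$. Under Assumption 2, every misbehaving in-neighbor $j$ of $i$ satisfies

$$q_{ij}(k)\,|e_j(k)-e_i(k)|\le\phi(c_m-x).$$

**Lemma 2.** On $(0,c_n]$, both $H_0$ and $H$ are concave functions of $\ln x$.

*Proof of Theorem 1.* The proof has three parts.

• **First, we assign a bound to each layer.** For $x\in[\epsilon,c_n]$, put $w_1=\exp(-\sigma x^2)$ and $w_n=\exp(-4\sigma x^2)$ for $n\ge2$. Define the following functions of $x$:

$$\delta=f\phi(c_m-x),\qquad p_0=x,\qquad p_n=\frac{gw_n}{d}\,p_{n-1},\qquad b_n=x-\Big(1-\frac nh\Big)p_n.$$

The $p_n$ are positive and decrease with $n$, so $0=b_0\le b_1\le\dots\le b_h=x$.

Substitution gives $H(x)=\ln\big(dp_h/(h\delta)\big)$. By (6) and Lemma 2, $H$ is positive on $[\epsilon,c_n]$. By compactness, there is a $\gamma>0$ such that

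$$\delta-\frac{dp_h}{h}\le-\gamma d_{max}\qquad\text{for all }x\in[\epsilon,c_n]. \tag{8}$$

Let $B(x,k)$ be the statement

$$|e_i(k)|\le b_n(x)\ \text{ and }\ \|e_i\|_{k-1}\le x\qquad\text{for every }n\text{ and every normal }i\in\mathcal V^{(n)}.$$

Normal leaders always satisfy these inequalities. The right side of (7) is $b_1(c_n)$, so $B(c_n,0)$ holds.

• **Second, we show that one step improves every follower's bound by $\gamma$.** Assume $B(x,k)$. By (1), $\|e_j\|_k\le x$ for every normal $j$. For a normal follower $i\in\mathcal V^{(n)}$, equations (2)–(3) give

$$q_i^s(k)\big(|e_i(k+1)|-b_n\big)\le\sum_{j\in\mathcal V_i^{in}}q_{ij}(k)\big(|e_j(k)|-b_n\big).$$

The sum has three kinds of terms.

1. *Misbehaving neighbors.* Since $|e_j(k)|-b_n\le|e_j(k)-e_i(k)|$, Lemma 1 bounds their total by $\delta$.
2. *Normal parents.* Here $\|e_i-e_j\|_k\le2x$, and $\|e_i-e_j\|_k\le x$ if $n=1$. Hence $q_{ij}(k)\ge w_n$. There are at least $g$ such terms, each at most $-w_n(b_n-b_{n-1})\le0$.
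3. *Other normal neighbors.* There are at most $d-g$ such terms, each at most $x-b_n$.

Using $w_n\le1$, and then $gw_np_{n-1}=dp_n$, we bound the sum by

$$
\begin{aligned}
\delta-gw_n(b_n-b_{n-1})+(d-g)(x-b_n)
&\le\delta+d(x-b_n)-gw_n(x-b_{n-1})\\
&=\delta+\Big(1-\frac nh\Big)dp_n-\Big(1-\frac{n-1}h\Big)dp_n\\
&=\delta-\frac{dp_n}{h}.
\end{aligned}
$$

Since $p_n\ge p_h$ and $0<q_i^s(k)\le d_{max}$, inequality (8) yields

$$|e_i(k+1)|\le b_n(x)-\gamma. \tag{9}$$

In particular, $B(x,k)$ implies $B(x,k+1)$. Taking $x=c_n$ proves safety.

• **Third, we decrease $x$.** Choose an integer $T\ge1$ with $(1-\eta)^{T/2}c_n\le\gamma/2$. By uniform continuity, choose $\tau\in(0,\gamma/2]$ such that $|b_n(x)-b_n(x')|\le\gamma$ for all $n$ and all $x,x'\in[\epsilon,c_n]$ with $|x-x'|\le\tau$.

Assume $B(x,k)$, and put $x'=\max\{x-\tau,\epsilon\}$. By (9), each normal follower $i\in\mathcal V^{(n)}$ satisfies $|e_i|\le b_n(x)-\gamma\le b_n(x')$ at all times after $k$. By (1),

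$$\|e_i\|_{k+T}\le\sqrt{(1-\eta)^Tx^2+(x-\gamma)^2}\le x-\frac\gamma2\le x'.$$

Thus $B(x',k+T+1)$ holds. Iterating from $B(c_n,0)$ gives $B(\epsilon,k)$ for all

$$k\ge k_f=(T+1)\big\lceil(c_n-\epsilon)/\tau\big\rceil .$$

This proves ultimate boundedness. ∎

*Remark 3.* A follower far from the leaders need not move inward when all errors share one bound. Giving its parents a smaller bound produces the inward pull in a single step. This removes the matrix products, the accumulated disturbance sums and the Lyapunov criterion of [1].

Two corollaries follow. The first concerns gains already chosen by the original algorithm.

**Corollary 1.** Let Assumptions 1 and 2 hold with $f\ge1$, $h\ge2$ and static leaders, and let the gains be admissible. Suppose that two numbers $\epsilon'<c'$ in $[\epsilon,c_n]$ both satisfy

$$4x^2<(1-s)\epsilon^2+sc_n^2+\frac1\sigma\ln\frac{\bar q}{d},\qquad\text{where } s=\frac{\ln(x/\epsilon)}{\ln(c_n/\epsilon)}. \tag{10}$$

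Then the conclusion of Theorem 1 holds with $(\epsilon',c')$ in place of $(\epsilon,c_n)$, including in (7).

*Proof.* Condition (4) says that $H_0(x)\ge(h-1)[\sigma x^2+\ln(\bar q/d)]$ at $x=\epsilon$ and $x=c_n$. At $x=\epsilon^{1-s}c_n^s$, Lemma 2 therefore gives

$$H_0(x)\ge(h-1)\big[\sigma\big((1-s)\epsilon^2+sc_n^2\big)+\ln(\bar q/d)\big].$$

So (10) implies $H(x)>0$. Also $2\sigma\eta(c_m-c')^2\ge1$ by (5), and Theorem 1 applies. ∎

For fixed $\alpha>1$ and $0<\beta<\frac12$, both $\epsilon'=\alpha\epsilon$ and $c'=\beta c_n$ satisfy (10) once $c_n/\epsilon$ is large enough, because the term $sc_n^2$ alone then exceeds $4x^2$. If $3\sigma\epsilon^2<\ln(\bar q/d)$, one may keep $\epsilon'=\epsilon$.

The second corollary recovers the attack-free Theorem 1 of [1] without linearization.

**Corollary 2.** Let Assumption 1 hold with $f=0$, static leaders and no misbehaving agents. For any $\sigma>0$, $\eta\in(0,1]$ and initial errors, $|e_i(k)|\le h\max_j|e_j(0)|$ for all $i$ and $k$, and $e_i(k)\to0$.

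*Proof.* With $\delta=0$, inequality (8) holds for some $\gamma>0$ automatically, and neither lemma is needed. Since $b_1(x)\ge x/h$, the proof of Theorem 1 applies with any $c_n>h\max_j|e_j(0)|$ and any $\epsilon\in(0,c_n)$. ∎

## 5. Numerical Example

The IEEE 33-bus test system of [1] has $g=2$, $f=3$, $h=4$, $d_{max}=9$, $c_m=3.1\pi$ and $\epsilon=10^{-3}$, with gains $\sigma=0.9$ and $\eta=0.4$. For these values,

$$H(x)=0.9\,(c_m^2-2c_mx-12x^2)-\ln\frac{162(c_m-x)}{x}.$$

We find $H(10^{-3})\approx71.1$, $H(2)\approx0.66$ and $2\sigma\eta(c_m-2)^2\approx43$. Hence (6) holds with $c_n=2$, and the margin in (7) is below $0.014$.

With static leaders and under Assumption 2, initial errors up to $1.98$ rad/s therefore stay within $2$ rad/s and eventually within $10^{-3}$ rad/s. Theorem 1 does not certify the larger radius $c_n=\pi$ used in [1].

## 6. Conclusion

The sufficient condition for LRUUB in [1] fails as stated. Under the corrected design (6) and the initial margin (7), both safety and ultimate boundedness follow from the one-step estimate (9). The counterexamples show that strictness is needed for $h=1$, that some margin is needed for every $h\ge2$, and that the design must change for $h=2,3$ even with our margin. We do not claim that the margin or the coefficient $4(h-1)$ is optimal. In particular, we leave open whether, for $h\ge4$, the original gains give ultimate boundedness alone from all of $[-c_n,c_n]$.

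## Appendix

### Proof of Lemma 1

Put $D=c_m-x$ and $t=|e_j(k)-e_i(k)|$. By the triangle inequality, both $\|e_j-e_i\|_{k-1}$ and $\|e_j-e_i\|_k$ are at least $D$. If $t\le D$, then $q_{ij}(k)\,t\le\phi(D)$ at once. If $t>D$, then (1) gives

$$q_{ij}(k)\,t\le\exp(-\sigma(1-\eta)D^2)\;t\exp(-\sigma\eta t^2)\le\phi(D).$$

The last step holds because $2\sigma\eta D^2\ge1$ makes $t\exp(-\sigma\eta t^2)$ decreasing on $[D,\infty)$. ∎

### Proof of Lemma 2

The derivative of $H_0$ with respect to $\ln x$ is

$$xH_0'(x)=\frac{c_m}{c_m-x}-2\sigma c_mx.$$

Its derivative in $x$ is $c_m[(c_m-x)^{-2}-2\sigma]$, which is nonpositive on $(0,c_n]$ because $2\sigma(c_m-c_n)^2\ge1$. So $H_0$ is concave in $\ln x$. The same holds for $-x^2$, and hence for $H$. ∎

## References

[1] Y. Li, L. Wang, Distributed resilient secondary control for microgrids with attention-based weights against high-density misbehaving agents, arXiv:2409.11812 (2024).

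[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram, Resilient asymptotic consensus in robust networks, IEEE J. Sel. Areas Commun. 31 (2013) 766–781.

[3] J. Usevitch, D. Panagou, Resilient leader-follower consensus to arbitrary reference values, arXiv:1802.09654 (2018).

[4] M. Yemini, A. Nedić, A. Goldsmith, S. Gil, Characterizing trust and resilience in distributed consensus for cyberphysical systems, arXiv:2103.05464 (2021).

[5] J. Hou et al., Resilient consensus via weight learning and its application in fault-tolerant clock synchronization, arXiv:2002.03541 (2020).

[6] R. Huang, C. Liu, Y. Shi, Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds, arXiv:2605.11357 (2026).

[7] L. Ding, C. Hou, Y. Li, Q. Yang, Resilient hierarchical power control for hybrid GFL/GFM microgrids under mixed cyber-attacks and physical constraints, arXiv:2601.13615 (2026).

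[8] D. Angeli, P.-A. Bliman, Tight estimates for convergence of some non-stationary consensus algorithms, arXiv:0706.0630 (2007).

[9] D. P. Bertsekas, J. N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.

[10] F. Blanchini, Set invariance in control, Automatica 35 (1999) 1747–1767.
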